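# QUADRATIC RISK OF LINEAR REGRESSION: WHAT THE SAMPLE COVARIANCES CANNOT REVEAL

Claude

*Autonomous unpublished manuscript*

$1^o$ For $n$ predictors and $N$ observations with $n/N\to\lambda_*\in(0,1)$, we construct a population with zero multiple correlation. Its sample means and covariances are asymptotically indistinguishable from those of a randomly chosen normal population with multiple correlation arbitrarily close to one.

$2^o$ We consider generalized ridge regression under the moment conditions of [1], with $n/N$ bounded and ridge parameters in a fixed compact subset of $(0,\infty)$. The minimax error of estimating its risk from the sample means and covariances has exact order $(n/N)\sqrt\gamma+N^{-1/2}$, where $\gamma$ bounds the variance of quadratic forms of the predictors. With the whole sample, the order is $N^{-1/2}$.

$3^o$ Under the same conditions, suppose that $(n/N)\sqrt\gamma$ exceeds a large multiple of $N^{-1/2}$. Then it is also the exact order of the minimax regret of regressions computed from these statistics, and of the worst-case remainder in the risk formula of [1].

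Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be independent observations of $(\mathbf x,y)\in\mathbb R^n\times\mathbb R$. We assume that $N\ge4$ and $\lambda=n/N\le\Lambda$. For $0\le\gamma\le1$, let $\mathfrak P(\gamma)$ be the class of populations that, after centering, satisfy

$$\mathbf E(\mathbf e^T\mathbf x)^4\le1,\quad \mathbf Ey^4\le1,\quad \mathbf E(|\mathbf x|^2/n)^2y^4\le1,\quad \operatorname{var}(\mathbf x^T\Omega\mathbf x/n)\le\gamma \tag{1}$$

for all unit vectors $\mathbf e$ and all matrices $0\le\Omega\le I$. These are the conditions of [1] with the moment bound normalized to one. Put $\Sigma=\operatorname{cov}(\mathbf x,\mathbf x)$, $\mathbf g=\operatorname{cov}(\mathbf x,y)$ and $\sigma^2=\operatorname{var}y$. Let $C,\widehat{\mathbf g},\widehat\sigma^2$ be their sample versions with divisor $N$. We call

$$\mathfrak T=(\bar{\mathbf x},\bar y,C,\widehat{\mathbf g},\widehat\sigma^2)$$

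the *summary* of the sample.

Fix $0<t_0<t_1$, and let $\mathfrak K$ be the set of signed measures $\eta$ on $[t_0,t_1]$ of variation at most one. Define

$$H(t)=(I+tC)^{-1},\quad \widehat{\mathbf k}(t)=tH(t)\widehat{\mathbf g},\quad \widehat{\mathbf k}_\eta=\int\widehat{\mathbf k}(t)\,d\eta(t),$$

$$L(\mathbf k)=\sigma^2-2\mathbf k^T\mathbf g+\mathbf k^T\Sigma\mathbf k,\qquad R(\eta)=\mathbf E\,L(\widehat{\mathbf k}_\eta).$$

Thus $R$ is the risk denoted by $R^1$ in [1]. Our bounds are expressed through

$$\theta=\lambda\sqrt\gamma,\qquad \varepsilon=\theta+N^{-1/2}.$$

Positive constants $c$ and $K$ depend only on $t_0,t_1,\Lambda$, and on $\eta$ when one $\eta$ is fixed. We write $a\asymp b$ if $b/c\le a\le cb$.

Serdobolskii [1, Theorems 8.3 and 8.4] gives an estimator of the risk with bias $O((\gamma+1/N)^{1/2})$, and a non-random approximation with error $O((\gamma+1/N)^{1/4})$. His estimator extends generalized cross-validation [2], which depends only on the summary. Consistency and rates for generalized cross-validation are known when the predictors have independent components or well-concentrated quadratic forms [3–5]. For linear transforms of independent components, tuning from summary data can be asymptotically as good as tuning from individual data [6]. For elliptical predictors the usual risk formulas change [7], and a corrected criterion exists for rotationally invariant designs with homoscedastic errors [8].

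These results leave open whether some better function of the summary removes the dependence on $\gamma$. We show that none does. We know of no earlier lower bound of this kind. The upper estimates, which come first, use standard deletion arguments.

### Upper Estimates

Let $\Delta_i(t)=y_i-\bar y-(\mathbf x_i-\bar{\mathbf x})^T\widehat{\mathbf k}(t)$ be the residuals. A superscript $i$ means that observation $i$ is deleted. The means are then taken over the other $N-1$ observations, while $C^i$ and $\widehat{\mathbf g}^i$ keep the divisor $N$. Put

$$\mathbf u_i=\mathbf x_i-\bar{\mathbf x}^i,\qquad e_i(t)=y_i-\bar y^i-\mathbf u_i^T\widehat{\mathbf k}^i(t),$$

$$\widehat s(t)=1-\lambda+N^{-1}\operatorname{tr}H(t),\quad s=\mathbf E\,\widehat s,\quad F(t)=s\sigma^2-ts^2\mathbf g^T(I+ts\Sigma)^{-1}\mathbf g.$$

Write $\langle p,q\rangle=N^{-1}\sum p_iq_i-N^{-2}\sum p_i\sum q_j$, and define the kernels

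$$\widehat R(t,u)=\frac{\langle\Delta(t),\Delta(u)\rangle}{\widehat s(t)\widehat s(u)},\quad \widehat R^{\rm loo}(t,u)=\langle e(t),e(u)\rangle,\quad R_0(t,u)=\frac{tF(t)-uF(u)}{(t-u)s(t)s(u)}.$$

The last kernel is defined at $t=u$ by continuity.

Let $\tilde\eta$ be $\eta$ plus the atom at $0$ that makes the total mass equal to one. For each kernel, its value at $\eta$ means its integral against $d\tilde\eta(t)\,d\tilde\eta(u)$. Then $\widehat R(\eta)$ is a function of $\mathfrak T$. It is the statistic of [1, Theorem 8.3] with the unknown $s$ replaced by $\widehat s$. The number $R_0(\eta)$ is the approximation of [1, Theorem 8.4], with $\kappa=\sigma^2-F$ as given by Lemma 8.7 there. The leave-one-out statistic $\widehat R^{\rm loo}$ uses the individual observations.

In this section the population belongs to $\mathfrak P(\gamma)$, and we may assume that its means vanish. Fix a closed disc $\mathbb D\subset\{\operatorname{Re}z>0\}$ with $[t_0,t_1]$ in its interior. The arguments $z,w$ range over $\mathbb D\cup\{0\}$, and $\|\cdot\|_p$ denotes the $L^p$ norm.

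For $x\ge0$ we have $|1+zx|^2\ge1+|z|^2x^2$. Hence $\|H\|\le1$ and $\|zHC^{1/2}\|\le c$. Since $\widehat{\mathbf g}\widehat{\mathbf g}^T\le\widehat\sigma^2C$, it follows that $|\widehat{\mathbf k}|\le c\widehat\sigma$. By (1), $\mathbf E|\bar{\mathbf x}|^4\le3\lambda^2$. Separating $\mathbf x_1/N$ from $\bar{\mathbf x}$ gives $\mathbf E|\bar{\mathbf x}|^4\widehat\sigma^4\le\mathbf E|\bar{\mathbf x}|^4y_1^4\le c$. The same bounds hold after deletions, so

$$\|\bar{\mathbf x}\|_4+\|\widehat{\mathbf k}\|_4+\big\||\bar{\mathbf x}|\,|\widehat{\mathbf k}|\big\|_4+\|e_i\|_4\le c. \tag{2}$$

Set $\nu=1-1/N$, $\varphi_i=\nu z\mathbf u_i^TH^i\mathbf u_i/N$ and $\beta_i=\nu/(1+\varphi_i)$. Then $\operatorname{Re}\varphi_i\ge0$ and $|\beta_i|\le1$. The relations $C=C^i+\nu\mathbf u_i\mathbf u_i^T/N$ and $\widehat{\mathbf g}=\widehat{\mathbf g}^i+\nu\mathbf u_i(y_i-\bar y^i)/N$ yield

$$\widehat{\mathbf k}-\widehat{\mathbf k}^i=\frac{\nu z}NH\mathbf u_ie_i=\frac zN\beta_iH^i\mathbf u_ie_i,\qquad \Delta_i=\beta_ie_i,\qquad \widehat s=\frac1N+\frac1N\sum\beta_i. \tag{3}$$

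Because $\nu\mathbf u_i\mathbf u_i^T/N\le C$, we obtain

$$|\widehat{\mathbf k}-\widehat{\mathbf k}^i|\le cN^{-1/2}|e_i|. \tag{4}$$

Finally, let $G$ be the $N\times N$ matrix with entries $(\mathbf x_i-\bar{\mathbf x})^T(\mathbf x_j-\bar{\mathbf x})/N$. Then $\Delta(z)=(I+zG)^{-1}\Delta(0)$ and $\widehat s=N^{-1}\operatorname{tr}(I+zG)^{-1}$. With Jensen's inequality, this gives

$$\frac1N\sum|\Delta_i|^2\le\widehat\sigma^2,\quad \operatorname{Re}\widehat s\ge\frac1{c(1+\operatorname{tr}C/N)},\quad \operatorname{Re}s\ge\frac1c,\quad \operatorname{Re}(zs)\ge0. \tag{5}$$

LEMMA 1. $\ \|\beta_i-\widehat s\|_2+\|\beta_i-s\|_2\le c\varepsilon$.

Proof. The real and imaginary parts of $H^i$ are differences of matrices between $0$ and $I$, and they are independent of $\mathbf x_i$. By (1),

$$\|\mathbf x_i^TH^i\mathbf x_i-\operatorname{tr}\Sigma H^i\|_2\le4n\sqrt\gamma.$$

By (2), replacing $\mathbf x_i$ with $\mathbf u_i$ adds at most $c$. The matrix $H-H^i$ has rank at most one and norm at most two. Therefore

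$$\|\varphi_i-\nu zN^{-1}\operatorname{tr}\Sigma H\|_2\le c(\theta+1/N).$$

Since $|\beta_i-\beta_j|\le|\varphi_i-\varphi_j|$, the last identity in (3) gives the first bound. As $|\operatorname{tr}(H-H^i)|\le2$, the Efron–Stein inequality gives $\|\widehat s-s\|_2\le cN^{-1/2}$. □

Define

$$L(z,w)=\sigma^2-\mathbf g^T\widehat{\mathbf k}(z)-\mathbf g^T\widehat{\mathbf k}(w)+\widehat{\mathbf k}(z)^T\Sigma\widehat{\mathbf k}(w),\qquad R(z,w)=\mathbf EL(z,w).$$

The values of these kernels at $\eta$ are $L(\widehat{\mathbf k}_\eta)$ and $R(\eta)$.

LEMMA 2. *At every pair $(z,w)$,*

$$\mathbf E|L-R|+\mathbf E|\widehat R^{\rm loo}-R|\le cN^{-1/2},\qquad \mathbf E|\widehat R-R|\le c\varepsilon.$$

*The last bound also holds with $s$ in place of $\widehat s$ in the definition of $\widehat R$.*

Proof. Expand $L-L^i$ in the increments $\widehat{\mathbf k}-\widehat{\mathbf k}^i$. By (4), the quadratic term has $L^2$ norm at most $c/N$. Each linear term has the form $\mathbf b^T(\widehat{\mathbf k}-\widehat{\mathbf k}^i)$, where $\mathbf b=\Sigma\widehat{\mathbf k}^i-\mathbf g$ is taken at the other argument. By (1) and (2), $\|\mathbf b^TH^i\mathbf u_i\|_4\le c$. Hence (3) gives $\|L-L^i\|_2\le c/N$, and the Efron–Stein inequality bounds $L-R$.

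Next we use the double deletion argument of [9]. Put $f_i=y_i-\mathbf x_i^T\widehat{\mathbf k}^i$, and let $D_i$ be either $f_i(z)$ or $f_i(z)f_i(w)-L^i$. Then $\|D_i\|_2\le c$, and $D_i$ has mean zero given the other observations. Let $D_{i,j}$ be the same quantity with observation $j$ also deleted. By (1) and (4), $\|D_i-D_{i,j}\|_2\le cN^{-1/2}$. Since the conditional means vanish,

$$|\mathbf E\,D_1D_2^*|=|\mathbf E(D_1-D_{1,2})(D_2-D_{2,1})^*|\le c/N,$$

where the star denotes conjugation. Thus $\|N^{-1}\sum D_i\|_2\le cN^{-1/2}$, and

$$\mathbf E|\langle f(z),f(w)\rangle-R|\le cN^{-1/2}.$$

Let $l=\bar y-\bar{\mathbf x}^T\widehat{\mathbf k}$. Then $e_i=f_i-l+(l-l^i)$, where

$$l-l^i=\Delta_i/(N-1)-(\bar{\mathbf x}^i)^T(\widehat{\mathbf k}-\widehat{\mathbf k}^i)$$

has $L^2$ norm at most $cN^{-1/2}$. The form $\langle\cdot,\cdot\rangle$ ignores the common term $l$. This proves the bound for $\widehat R^{\rm loo}$.

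To treat $\widehat R$, put $q=(nN)^{-1}\sum|\mathbf x_i|^2$. On the event $q\le2$, (3) and (5) give

$$|\Delta_i/\widehat s|\le c|e_i|,\qquad|\Delta_i/\widehat s-e_i|\le c|e_i|\,|\beta_i-\widehat s|.$$

By Lemma 1 and Hölder's inequality with exponents $4,4,2$, this event contributes at most $c\varepsilon$ to $\mathbf E|\widehat R-\widehat R^{\rm loo}|$. With $s$ in place of $\widehat s$, the same argument applies without any restriction on $q$.

The event $q>2$ has probability at most $1/N$, so it contributes at most $cN^{-1/2}$ to $\mathbf E|\widehat R^{\rm loo}|$. On this event, (5) gives $|\widehat R|\le c\widehat\sigma^2(q-\mathbf Eq)^2$. By independence and (1),

$$\mathbf E\,\widehat\sigma^2(q-\mathbf Eq)^2\le\mathbf E\,y_1^2(q-\mathbf Eq)^2\le c/N.\qquad\square$$

THEOREM 1. *For every population in $\mathfrak P(\gamma)$, with suprema over $\eta\in\mathfrak K$,*

$$\mathbf E\sup|L(\widehat{\mathbf k}_\eta)-R(\eta)|+\mathbf E\sup|\widehat R^{\rm loo}(\eta)-R(\eta)|\le cN^{-1/2},$$

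$$\mathbf E\sup|\widehat R(\eta)-R(\eta)|\le c\varepsilon,\qquad\sup|R_0(\eta)-R(\eta)|\le c\varepsilon.$$

Proof. The kernels are analytic in each argument in the right half-plane. Cauchy's formula bounds a supremum over $[t_0,t_1]$ by an integral over $\partial\mathbb D$. Since $\tilde\eta$ has variation at most three, Lemma 2 gives all the assertions except the last.

The normal equations read $\widehat{\mathbf k}=zN^{-1}\sum\mathbf x_i\Delta_i$. Take the scalar product with a unit vector, and apply (3), (4) and Lemma 1. In Euclidean norm,

$$\mathbf E\widehat{\mathbf k}=zs\,\mathbf E\,\mathbf x_1e_1+O(\varepsilon)=zs(\mathbf g-\Sigma\,\mathbf E\widehat{\mathbf k})+O(\varepsilon).$$

By (5), $\mathbf E\widehat{\mathbf k}=zs(I+zs\Sigma)^{-1}\mathbf g+O(\varepsilon)$. In the same way, $\widehat F=N^{-1}\sum y_i\Delta_i$ satisfies

$$\mathbf E\widehat F=s(\sigma^2-\mathbf g^T\mathbf E\widehat{\mathbf k})+O(\varepsilon)=F+O(\varepsilon).$$

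The resolvent identity gives

$$\langle\Delta(t),\Delta(u)\rangle=\frac{t\widehat F(t)-u\widehat F(u)}{t-u}.$$

For $u=0$ this equals $\widehat F(t)$. For $t,u\in[t_0,t_1]$ it is the Cauchy integral of $z\widehat F(z)/((z-t)(z-u))$ over $\partial\mathbb D$. Its expectation is therefore $s(t)s(u)R_0(t,u)+O(\varepsilon)$. The last assertion of Lemma 2 completes the proof. □

### A Normal Population with the Same Summary

Let $(\zeta,d)$ be a pair of bounded random variables with $\mathbf E\zeta=0$, $\mathbf E\zeta^2=\mathbf Ed=1$ and $d\ge d_0>0$. Let $m\le N-2$, and let $\boldsymbol\xi$ be an independent standard normal vector in $\mathbb R^m$. The *spherical population* is

$$\mathbf x=\sqrt d\,\boldsymbol\xi,\qquad y=\zeta. \tag{6}$$

It has $\Sigma=I$ and $\mathbf g=0$, so no linear predictor improves on a constant.

We shall transfer the unequal scales of its observations into the covariance matrix of a normal population. That row and column structure can be confounded is familiar [10]. The next lemma is an elementary property of matrix quadratic forms; compare [11] and the treatment of Wishart mixtures as convolutions in [12]. Our additional step is to reproduce $\widehat{\mathbf g}$ as well, and this forces the normal population to contain a signal.

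A *uniform frame* is a uniformly distributed matrix with orthonormal columns.

LEMMA 3. *Let $Z$ be a standard normal $q\times m$ matrix, $m\le q$, and let $A>0$ be fixed. Let $Q$ be a uniform $q\times m$ frame. Then the law of $Z^TAZ$ is the mixture, over $Q$, of the Wishart laws $W_m(q,Q^TAQ)$.*

Proof. Write $Z=QW^{1/2}$, where $W\sim W_m(q,I)$ is independent of $Q$, and put $V=Q^TAQ$. The matrices $Z^TAZ=W^{1/2}VW^{1/2}$ and $V^{1/2}WV^{1/2}$ have the same eigenvalues. Both laws are invariant under orthogonal conjugation, because $V$ and $W$ are independent and invariant. Hence the laws coincide. □

**Remark 1.** Let $E$ be a symmetric $q\times q$ matrix with $\|E\|\le1$. There is an absolute constant $c_0$ such that, with probability at least $1-2\exp(-m)$,

$$\|Q^TEQ-q^{-1}(\operatorname{tr}E)I\|\le c_0\sqrt{m/q}.$$

Indeed, apply concentration on the sphere to $(Q\mathbf u)^TEQ\mathbf u$ for each $\mathbf u$ in a $1/4$-net of at most $9^m$ unit vectors.

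Take $N$ independent copies of $(\zeta,d)$. Let $P$ be the projection of $\mathbb R^N$ onto the orthogonal complement of $\mathbf 1=(1,\dots,1)$. Let $A$ be the compression of $D=\operatorname{diag}(d_i)$ to this complement. Put $\mathbf e=P\boldsymbol\zeta/|P\boldsymbol\zeta|$; if $P\boldsymbol\zeta=0$, take any unit vector orthogonal to $\mathbf 1$. Let $A_\perp$ be the compression of $D$ to $\{\mathbf 1,\mathbf e\}^\perp$.

Independently, take a uniform $(N-2)\times m$ frame $Q$, and let $\boldsymbol\omega$ consist of the first $m$ coordinates of a uniform unit vector in $\mathbb R^{N-1}$. Define

$$d_*=\mathbf e^TA\mathbf e,\quad\mathbf b=A\mathbf e-d_*\mathbf e,\quad\Sigma_0=Q^TA_\perp Q,\quad\mathbf a=(d_*I-\Sigma_0)_+^{1/2}\boldsymbol\omega,$$

where the subscript $+$ denotes the positive part. The *normal twin* of (6) is the randomly chosen population

$$y\sim\mathcal N(0,1),\qquad\mathbf x=\mathbf ay+\Sigma_0^{1/2}\boldsymbol\xi. \tag{7}$$

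Its parameters $(\mathbf a,\Sigma_0)$ are drawn once, and then an independent sample is taken from it.

We also randomize location and scale in both populations. Pad $\mathbf x$ with zeros to dimension $n\ge m$, and divide it by a fixed number $h>0$. Multiply $y$ by $\sigma$, where $\ln\sigma$ is uniform on $[-2,-1]$. Finally, add a mean vector that is uniform on a sufficiently large cube in $\mathbb R^{n+1}$.

THEOREM 2. *After this randomization, the two populations and their samples can be coupled so that the summaries differ with probability at most*

$$\pi=\mathbf P(\Sigma_0\not\le d_*I)+\frac{\sqrt m}{2d_0}\mathbf E|\mathbf b|+12\sqrt{\mathbf E\zeta^4/N}.$$

Proof. First consider the populations before randomization. For either sample, let $X$ be the $N\times m$ matrix of predictors, and let $\mathbf e$ be the direction of its centered responses. Put $\mathbf v=X^T\mathbf e$ and $B=X^T(P-\mathbf e\mathbf e^T)X$. Then

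$$NC=B+\mathbf v\mathbf v^T,\qquad\widehat{\mathbf g}=\widehat\sigma\mathbf v/\sqrt N.$$

In (6), given the pairs $(\zeta_i,d_i)$, the columns of $PX$ are independent $\mathcal N(0,A)$ vectors. Replace $A$ by its block diagonal part $d_*\oplus A_\perp$. The Kullback–Leibler divergence of the original law from the new one is

$$\frac m2\ln\frac{d_*}{d_*-\mathbf b^TA_\perp^{-1}\mathbf b}\le\frac{m|\mathbf b|^2}{2d_0^2},$$

since $A_\perp$ and the Schur complement in the denominator are bounded below by $d_0$. Pinsker's inequality gives the second term of $\pi$.

After this replacement, Lemma 3 shows that $(\mathbf v,B)$ can be generated by drawing $(d_*,\Sigma_0)$ and then, independently,

$$\mathbf v\sim\mathcal N(0,d_*I),\qquad B\sim W_m(N-2,\Sigma_0). \tag{8}$$

In (7), let $\chi$ be the length of the centered response vector, so that $\chi^2\sim\chi^2_{N-1}$. Given $(d_*,\Sigma_0)$, we have

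$$\mathbf v=\chi\mathbf a+\Sigma_0^{1/2}\boldsymbol\xi,\qquad B\sim W_m(N-2,\Sigma_0), \tag{9}$$

with $\chi,\boldsymbol\omega,\boldsymbol\xi,B$ independent. The vector $\chi\boldsymbol\omega$ is exactly standard normal. If $\Sigma_0\le d_*I$, then $\chi\mathbf a\sim\mathcal N(0,d_*I-\Sigma_0)$, and (9) coincides in law with (8). This accounts for the first term of $\pi$.

After randomization, the summary is a function of $(\mathbf v,B)$, the number $\ln(\sigma\widehat\sigma)$ and the new sample means. Given the original sample, compare the joint law of the last two with the uniform law on $[-2,-1]$ times the cube. Their total variation distance is at most

$$\min(1,|\ln\widehat\sigma|)\le2|\widehat\sigma^2-1|,$$

plus a term whose expectation tends to zero as the cube grows. In each population, $\mathbf E|\widehat\sigma^2-1|\le2\sqrt{\mathbf Ey^4/N}$. Since $4+4\sqrt3<12$ and $\mathbf E\zeta^4\ge1$, the third term of $\pi$ covers these errors.

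The laws of the summaries are thus within $\pi$ in total variation. Couple them maximally, and draw all other variables from their conditional laws. □

THEOREM 3. *Let $m=n$, $n/N\to\lambda_*\in(0,1)$ and $r_*<1$. There is a two-point law of $(\zeta,d)$, not depending on $N$, such that $\pi\to0$ and the multiple correlation $r$ of the normal twin exceeds $r_*$ with probability tending to one.*

*Consequently, for any test based on $\mathfrak T$ of "$r=0$" against "the population is normal and $r>r_*$", the two maximal error probabilities sum to at least $1-o(1)$.*

Proof. Let $\zeta$ be the standardized indicator of an event of probability $p<1/2$. Put $d=d_1=1/(2p)$ on this event, and $d=d_0=1/(2-2p)$ outside it. Let $\widehat p$ be the observed frequency of the event.

The vectors that are constant on each of the two groups form a $D$-invariant space. Hence $\mathbf b=0$. When both groups occur,

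$$d_*=d_0+(d_1-d_0)(1-\widehat p),\qquad\Sigma_0=d_0I+(d_1-d_0)Q^T\Pi Q,$$

where $\Pi$ is a projection of rank $N\widehat p-1$.

Write $\Pi=UU^T$ with $U^TU=I$, so that $\|Q^T\Pi Q\|=\|U^TQQ^TU\|$. By invariance, we may regard $U$ as uniform and $Q$ as fixed. Remark 1 gives

$$\|Q^T\Pi Q\|\le\lambda_*+c_0\sqrt p+o_P(1).$$

For small $p$, this is less than $1-\widehat p$ with probability tending to one. Therefore $\pi\to0$.

Concentration on the sphere gives $n^{-1}\operatorname{tr}\Sigma_0\to1$ in probability. Together with Jensen's inequality, it also gives

$$\frac{r^2}{1-r^2}=\mathbf a^T\Sigma_0^{-1}\mathbf a=\frac{d_*\operatorname{tr}\Sigma_0^{-1}-n}N+o_P(1)\ge\lambda_*\Big(\frac{1-p}{2p}-1\Big)+o_P(1).$$

It remains to choose $p$ small enough. □

### Lower Estimates

To obtain the exact dependence on $\gamma$, we use a different law. Let $\zeta$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$, and put

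$$d=1+\delta(\zeta^2-1),\qquad0<\delta\le1/2,\qquad\mu=m/N.$$

Now $\mathbf E(y\mid\mathbf x)$ is constant in (6), so the regression function is linear in both populations. Fix $h\ge3$ and $\eta\in\mathfrak K$, and define

$$\Gamma(x)=\int\frac{t\,d\eta(t)}{h^2+tx},\qquad\alpha=\Gamma(1).$$

If $\eta\ne0$, uniqueness of the Stieltjes transform allows us to choose $h$ with $\alpha\ne0$.

**Remark 2.** If $\delta\mu\le\theta$ and $\theta\sqrt N\ge1$, every realization of either randomized population belongs to $\mathfrak P(\gamma)$.

Indeed, $|\mathbf a|^2\le2\delta|\boldsymbol\omega|^2\le1$, so the twin has $I/2\le\Sigma\le5I/2$ before padding and scaling. Also $\sigma^4\le1/50$. After scaling and centering, both populations satisfy

$$\mathbf E(\mathbf e^T\mathbf x)^4\le\frac{3(5/2)^2}{81},\qquad\mathbf Ey^4\le\frac3{50},\qquad\mathbf Ex_j^4y^4\le\frac{105(5/2)^2}{81\cdot50}.$$

This gives the first three conditions in (1). Before scaling, $\operatorname{var}(\mathbf x^T\Omega\mathbf x)$ is at most $\delta^2m^2+3m$ in (6), and at most $13m$ in (7). Our assumptions give $\delta^2m^2\le n^2\gamma$ and $m\le n^2\gamma$. Division by $h^4\ge81$ gives the fourth condition.

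A prime will mark quantities belonging to the twin.

LEMMA 4. *Along any sequence with $\mu\to0$ and $\delta\mu\sqrt N\to\infty$, we have $\pi\to0$. Under the coupling of Theorem 2, $\sigma'^2=\sigma^2+o_P(\delta\mu)$ and*

$$R(\eta)=\sigma^2[1+(1+\delta)\alpha^2\mu]+o_P(\mu), \tag{10}$$

$$R(\eta)-R'(\eta)=2\alpha\sigma^2\delta\mu+o_P(\delta\mu). \tag{11}$$

Proof. In this proof, $C,\mathbf v,B,\widehat\sigma,\widehat\sigma'$ refer to the samples before randomization. Since $D\boldsymbol\zeta=(1+\delta)\boldsymbol\zeta$,

$$|A\mathbf e-(1+\delta)\mathbf e|\le2\delta\min(1,|\bar\zeta|/\widehat\sigma).$$

The left side bounds both $|\mathbf b|$ and $|d_*-1-\delta|$. The right side has expectation at most $c\delta N^{-1/2}$.

The matrix $(A_\perp-I)/\delta$ has norm at most one and trace $O_P(\sqrt N)$. As $m\to\infty$ and $\mu\to0$, Remark 1 applies, and we obtain

$$\|\Sigma_0-I\|=o_P(\delta),\qquad d_*=1+\delta+o_P(\delta). \tag{12}$$

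Hence $\pi\to0$.

From (8) and the usual bound $\|W/N-I\|=O_P(\sqrt\mu)$ for $W\sim W_m(N-2,I)$, we get

$$|\mathbf v|^2/N=(1+\delta)\mu+o_P(\mu),\qquad\|C-I\|=o_P(1).$$

Thus $\mathbf w=\Gamma(C)\mathbf v/\sqrt N$ satisfies

$$\mathbf w=\alpha\mathbf v/\sqrt N+o_P(\sqrt\mu). \tag{13}$$

When the summaries coincide, $\mathbf w$ is the same for both samples, and $\sigma\widehat\sigma=\sigma'\widehat\sigma'$. Both $\widehat\sigma$ and $\widehat\sigma'=\chi/\sqrt N$ equal $1+O_P(N^{-1/2})=1+o_P(\delta\mu)$. This proves the assertion about $\sigma'$. The two losses of $\widehat{\mathbf k}_\eta$ are

$$L=\sigma^2(1+\widehat\sigma^2|\mathbf w|^2),\qquad L'=\sigma'^2\big[(1-\widehat\sigma'\mathbf a^T\mathbf w)^2+\widehat\sigma'^2\mathbf w^T\Sigma_0\mathbf w\big]. \tag{14}$$

In the twin, condition on $(d_*,\Sigma_0)$ with $\Sigma_0\le d_*I$. Normal regression in (9) gives

$$\chi\mathbf a=(I-\Sigma_0/d_*)\mathbf v+\mathbf p,$$

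where $\mathbf p$ is centered normal, independent of $(\mathbf v,B)$, with covariance at most $2\delta I$. By (12) and (13),

$$\widehat\sigma'\mathbf a^T\mathbf w=\alpha\delta\mu+o_P(\delta\mu)+O_P\big(\sqrt{\delta\mu/N}\big)=\alpha\delta\mu+o_P(\delta\mu).$$

Also $\mathbf w^T\Sigma_0\mathbf w=|\mathbf w|^2+o_P(\delta\mu)$. Substitution in (14) proves (10) and (11) for the losses. Both populations belong to $\mathfrak P(1)$, so by Theorem 1 the losses differ from the risks by $O_P(N^{-1/2})=o_P(\delta\mu)$. □

The lemma holds along every such sequence. Its conclusions therefore hold with any prescribed accuracy and probability as soon as

$$\mu\le\mu_0,\qquad\delta\mu\sqrt N\ge K_0, \tag{15}$$

for suitable constants $\mu_0\le1/2$ and $K_0$. We use it in this form.

THEOREM 4. *Fix a non-zero $\eta\in\mathfrak K$. For all $N\ge4$, $n\le\Lambda N$ and $0\le\gamma\le1$,*

$$\inf_{\widetilde R}\ \sup_{\mathfrak P(\gamma)}\mathbf E|\widetilde R(\mathfrak T)-R(\eta)|\asymp\lambda\sqrt\gamma+N^{-1/2},$$

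*and $\widehat R(\eta)$ attains this order. If $\widetilde R$ may depend on the whole sample, the order is $N^{-1/2}$.*

Proof. Theorem 1 gives both upper bounds.

Take $\mathbf x=(\pm1,0,\dots,0)$ with a fair sign, and an independent $y\sim\mathcal N(0,\sigma^2)$. Let $\sigma^2$ be either $1/4$ or $(1+N^{-1/2})/4$. These two populations lie in $\mathfrak P(0)$, and the divergence between the laws of their samples is at most $1/4$. The ratio $R/\sigma^2\ge1$ is the same for both. Le Cam's two-point inequality gives the lower bound $N^{-1/2}/c$ for all estimators.

It remains to consider $\theta\sqrt N\ge K$ with $K$ large. Since $\theta\le\Lambda$, the sample size is then large too. Choose $h$ with $\alpha\ne0$, and set

$$m=\min(n,\lfloor\mu_0N\rfloor),\qquad\delta=\sqrt\gamma/2.$$

Then $\theta/c\le\delta\mu\le\theta$, so (15) and Remark 2 apply. By (11), with probability at least $1/2$ the summaries coincide while $|R-R'|\ge\theta/c$. On this event, the two errors of any function of the summary add up to at least $\theta/c$. Averaging over the two random populations proves the lower bound. □

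**Remark 3.** If $\lambda\le\mu_0$, the last construction has $m=n$, and all its covariance matrices have condition number at most five. Thus the term $\lambda\sqrt\gamma$ already arises with light tails, a linear regression function and a well-conditioned design.

The missing information also limits prediction. Define the *regret* of a coefficient vector $\widetilde{\mathbf k}$ by

$$\operatorname{Reg}(\widetilde{\mathbf k})=\mathbf EL(\widetilde{\mathbf k})-\inf_{\eta\in\mathfrak K}R(\eta).$$

THEOREM 5. *There is a constant $K$ such that, for $\lambda\sqrt\gamma\ge KN^{-1/2}$,*

$$\inf_{\widetilde{\mathbf k}}\ \sup_{\mathfrak P(\gamma)}\operatorname{Reg}(\widetilde{\mathbf k}(\mathfrak T))\asymp\lambda\sqrt\gamma.$$

*The infimum is over all functions of the summary, whether or not they are of ridge type. Minimizing $\widehat R(\eta)$ attains this order, while minimizing $\widehat R^{\rm loo}(\eta)$ gives regret at most $cN^{-1/2}$.*

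Proof. The upper bounds follow from the uniformity in Theorem 1. For the lower bound, take $h=3$ and

$$\delta=1/2,\qquad m=\lfloor N\min(\theta,\mu_0)\rfloor. \tag{16}$$

Then $m\le n$ and $\mu\asymp\theta$. For large $K$, both (15) and Remark 2 apply.

Choose an atom $\eta$ at $t_1$ with $\alpha=\min(1/3,\,t_1/(9+t_1))$. By Lemma 4,

$$R'(\eta)=\sigma'^2[1+(3\alpha^2/2-\alpha)\mu]+o_P(\mu)\le\sigma'^2(1-\alpha\mu/2)+o_P(\mu).$$

Since $0\in\mathfrak K$, we always have $\inf R'\le\sigma'^2$. Hence $\mathbf E(\sigma'^2-\inf R')\ge\mu/c$.

Let $\mathbf k$ consist of the first $m$ coordinates of $\widetilde{\mathbf k}/h$. The average regret in the spherical population is $\rho=\mathbf E|\mathbf k|^2$. In the twin,

$$\sigma'^2-L'(\widetilde{\mathbf k})\le2|\mathbf a||\mathbf k|-|\mathbf k|^2/2\le\min(2|\mathbf a||\mathbf k|,\ 2|\mathbf a|^2).$$

Moreover, $\mathbf E|\mathbf a|^4\le\mathbf E|\boldsymbol\omega|^4\le c\mu^2$. Use the first entry of the minimum when the summaries coincide, and the second when they differ. By the Schwarz inequality, the average regret in the twin satisfies

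$$\rho'\ge\mu/c-c\sqrt{\mu\rho}-c\mu\sqrt\pi.$$

The constants in (15) can be chosen to make $\pi$ as small as needed. Thus $\max(\rho,\rho')\ge\mu/c$. □

THEOREM 6. *Fix a non-zero $\eta\in\mathfrak K$. There is a constant $K$ such that, for $\lambda\sqrt\gamma\ge KN^{-1/2}$,*

$$\sup_{\mathfrak P(\gamma)}|R(\eta)-R_0(\eta)|\asymp\lambda\sqrt\gamma.$$

*The lower bound holds for every approximation that depends on the population only through $\mathbf g$, $\sigma^2$ and the law of $\mathbf x$.*

Proof. The upper bound is in Theorem 1. Choose $h$ with $\alpha\ne0$, and take the spherical population with the parameters (16). The ratio $R/\sigma^2$ does not depend on the location or on $\sigma$. By (10), it equals $1+3\alpha^2\mu/2+o(\mu)$.

Now replace $y$ by an independent normal variable of the same variance. The population stays in $\mathfrak P(\gamma)$, and $\mathbf g$, $\sigma^2$ and the law of $\mathbf x$ are unchanged. Before scaling, $\widehat{\mathbf g}$ is now $\mathcal N(0,C/N)$ given the predictors. Since $x\Gamma(x)^2$ is bounded and $\|C-I\|=o_P(1)$, the new ratio is

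$$1+N^{-1}\mathbf E\operatorname{tr}C\,\Gamma(C)^2=1+\alpha^2\mu+o(\mu).$$

The two risks differ by at least $\theta/c$. □

The populations in Theorems 5 and 6 have singular $\Sigma$ when $m<n$, which (1) permits. We do not claim these two lower bounds under an additional bound on the condition number.

### Special cases

**Example 1.** Let $\gamma>0$ be fixed. By Theorem 4, the summary permits estimation of the risk at the rate $N^{-1/2}$ if and only if $n=O(\sqrt N)$. It permits uniformly consistent estimation if and only if $n/N\to0$. The whole sample gives the rate $N^{-1/2}$ for all $n\le\Lambda N$.

**Example 2.** Let $\mathbf x$ be a bounded linear transform of $n$ independent components with bounded fourth moments. Then $\gamma=O(1/n)$ and $\theta=O(N^{-1/2})$, so the summary loses nothing in order. This agrees with the positive results of [3, 5, 6].

**Example 3.** In the setting of Lemma 4, consider any function of the summary that estimates the risk with error $o_P(\delta\mu)$ uniformly over the normal populations in $\mathfrak P(1)$. By (11), its error in the spherical population is

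$$-2\alpha\frac mN\operatorname{cov}\big((y-\mathbf Ey)^2,d\big)+o_P(\delta\mu).$$

Apart from the shrinkage factor $\alpha$, this is the difference between Akaike's penalty and Takeuchi's penalty [13]. Every such estimator therefore has the same leading error.

**Example 4.** For ordinary least squares, the summary fails even with independent normal errors. Let $n\le N-3$, and let $y\sim\mathcal N(0,1)$ be independent of $\mathbf x=\sqrt d\,\boldsymbol\xi$. Let $d$ have mean one and two values, taking the larger with probability $p<\lambda$ and otherwise equal to $d_0$.

Compare this population with $\mathbf x\sim\mathcal N(0,V)$ and an independent standard normal $y$. Here $V=Q^TAQ$, and $Q$ is a uniform $(N-1)\times n$ frame. By Lemma 3, $C$ has the same law in both cases. Given the predictors, the law of $(\widehat{\mathbf g},\widehat\sigma^2)$ depends only on $C$. Thus the laws of $(C,\widehat{\mathbf g},\widehat\sigma^2)$ coincide exactly.

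The risk of $C^{-1}\widehat{\mathbf g}$ in each normal population is $1+n/(N-n-2)$. The rank of $V-d_0I$ is at most the number of indices with $d_i\ne d_0$. Hence the risk in the spherical population is

$$1+\frac{\mathbf E\operatorname{tr}V^{-1}}{N-n-2}\ge1+\frac{n-pN}{d_0(N-n-2)}.$$

This tends to infinity as $d_0\to0$, although $\mathbf E(\mathbf e^T\mathbf x)^4\le3/p$ throughout. No function of the sample covariances can therefore estimate the least squares risk within a fixed factor with probability above $1/2$ in all these populations.
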